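# A Short Proof of the Regret Bound for Preference-based Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning in which performance is reported only through comparisons of trajectories. For this problem, Chen et al. (2022) introduced the algorithm PbOP and stated the regret bound $\tilde O(\sqrt{d_{\mathbb P}HK\log N_{\mathbb P}}+\sqrt{d_{\mathbb T}K\log N_{\mathbb T}})$. Here $H$ is the horizon, $K$ is the number of episodes, and $d$ and $N$ are the Eluder dimensions and covering numbers of the transition and preference classes. We give a short, self-contained proof of this bound. We treat the two trajectories and the comparison bit as one random sequence, and couple its true and estimated laws. The resulting inequality gives optimism, the regret of an episode, and the passage from estimated to true expected bonuses, in one line each.

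The original proof takes the bonus of a trajectory to be at most one. We prove the bound under that premise, and unconditionally when the bonus is truncated. Some such qualification is necessary: without it, the worst-case dependence on the horizon is $H^{3/2}$.

## 1. Introduction

Reinforcement learning (RL) usually presupposes a numerical reward. In many tasks it is easier for a person to say which of two behaviors is better (Christiano et al., 2017). Preference-based RL (PbRL) models this situation: the agent runs two policies and receives one noisy bit comparing their trajectories.

Chen et al. (2022) gave the first regret analysis of PbRL with general function approximation. Their preferences may be non-Markovian and non-transitive, and both the preferences and the transitions are unknown. The proof of their main theorem (their Theorem 4.1) uses six lemmas and two imported results. It bounds the transition error by a hybrid argument, proves optimism by a three-term decomposition, and then splits the regret into five sums.

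Most of this work comes from handling the two kinds of estimation error separately. However, the comparison bit is just one more random draw from the model, like a next state. Each bonus bounds the total variation error of one draw, so their sum controls the error in the law of the entire episode. Our contributions are as follows.

- **A short proof.** One coupling inequality replaces the hybrid argument and both decompositions. We also prove the concentration and Eluder estimates that the original proof imports. The whole argument has three short lemmas and cites only textbook probability.
- **Two gaps closed.** The original proof applies Azuma's inequality to expectations under the estimated transitions, although the data come from the true ones. It also bounds a trajectory's bonus by $1$, although this bonus is a sum of $H$ terms in $[0,1]$. The same coupling inequality supplies the missing change of measure and justifies a truncation. We also correct the calibration of the transition confidence set.
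- **Necessity of a correction.** If the bonus is neither bounded nor truncated, the printed theorem is false. We determine the correct horizon dependence in that case, using an example with three states.

## 2. Related Work

**Preference-based RL.** The closest work is Chen et al. (2022), to whom the algorithm and the target bound are due. Playing the most uncertain pair among the plausibly optimal policies, and charging the regret to that pair, goes back in PbRL to Pacchiano et al. (2021). We keep this idea. Later work studies other algorithms or objectives, including reductions to reward-based RL (Wang et al., 2023), randomized exploration with utility-based preferences (Wu and Sun, 2023), and imperfect comparisons against a fixed reference policy (Shi et al., 2026). We know of no other proof of the PbOP theorem.

**RL with Function Approximation.** The Eluder dimension and its use with least-squares confidence sets are due to Russo and Van Roy (2013). Value-targeted regression is due to Ayoub et al. (2020). Lemma A.1 is a compact version of their concentration argument. The counting bound inside Lemma A.3 is Lemma 1 of Osband and Van Roy (2014). We prove it by the usual greedy partition into independent subsequences, in a form also used by Arora (2026). We claim no novelty for these two lemmas.

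**Comparing Trajectory Laws.** Treating all the feedback of a round as one observation is the viewpoint of Foster et al. (2021), which Chen, Mei and Bai (2022) apply to preferences. Stepwise maximal coupling is classical; see Lindvall (1992) for the method. Chatterji et al. (2021) compare true and estimated expectations of non-Markovian functions through sums of bonuses. Huang et al. (2023) use a truncated bonus that dominates a total variation distance, and transfer bonuses between models through that distance. Our contribution is to reduce the analysis of PbOP to one inequality of this kind, with no loss in $H$.

## 3. Preliminaries

We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. All state and action spaces are standard Borel, and all functions are measurable. As is implicit in Chen et al. (2022), the maxima and minima in the algorithm are attained by measurable selections.

### 3.1. PbRL with Trajectory Preferences

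The environment has states $\mathcal S$, actions $\mathcal A$, horizon $H$, a fixed initial state $s_1$, and an unknown transition kernel $\mathbb P$. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, and the final state $s_{H+1}$ is also observed. Let $\Pi$ be the set of randomized history-dependent policies.

In episode $k\le K$, the agent chooses $\pi_{k,1},\pi_{k,2}\in\Pi$ and runs them independently. It observes the trajectories $\tau_{k,1},\tau_{k,2}$ and a bit $o_k\sim\mathrm{Bernoulli}(\mathbb T(\tau_{k,1},\tau_{k,2}))$. The unknown preference function satisfies $\mathbb T(\tau,\tau')+\mathbb T(\tau',\tau)=1$.

Let $\mathbb E^{\pi,\pi'}$ denote expectation over an episode $(\tau,\tau',o)$ played with $(\pi,\pi')$. Put $\mathbb T(\pi,\pi')=\mathbb E^{\pi,\pi'}[o]$, so that $\mathbb T(\pi,\pi')+\mathbb T(\pi',\pi)=1$.

**Assumption 3.1.** Some $\pi^*\in\Pi$ satisfies $\mathbb T(\pi^*,\pi)\ge 1/2$ for every $\pi\in\Pi$.

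The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\sum_{i=1}^2\Big(\mathbb T(\pi^*,\pi_{k,i})-\tfrac12\Big)\in[0,K].$$

### 3.2. General Function Approximation

**Covering Number.** An $\alpha$-cover of a class $\mathcal F$ is a subset that approximates each member of $\mathcal F$ within $\alpha$ in supremum norm. Its least possible size is $\mathcal N(\mathcal F,\alpha)$.

**Eluder Dimension.** A point $x$ is *$\epsilon$-independent* of $x_1,\dots,x_n$ if some $f,f'\in\mathcal F$ satisfy
$$\sum_{i=1}^n(f-f')^2(x_i)\le\epsilon^2\qquad\text{and}\qquad(f-f')(x)\ge\epsilon.$$
The $\alpha$-Eluder dimension is the greatest length of a sequence in which, for some common $\epsilon\ge\alpha$, each term is $\epsilon$-independent of its predecessors.

**Model Classes.** The agent knows a class $\mathcal F_{\mathbb T}\ni\mathbb T$ of $[0,1]$-valued preference functions and a class $\mathcal P\ni\mathbb P$ of kernels. We identify a kernel $\mathbb P'$ with the function
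$$(s,a,V)\mapsto\int V(s')\,\mathbb P'(ds'\mid s,a),\qquad V:\mathcal S\to[0,1],$$
and call the resulting class $\mathcal F_{\mathbb P}$. The $1/K$-Eluder dimensions of the two classes are $d_{\mathbb T}$ and $d_{\mathbb P}$. By convention, each is at least $1$.

## 4. Main Results for Preference-based RL

We first describe PbOP and state its regret bound. We then show what happens when the bonus is left unbounded.

### 4.1. Algorithm

**Confidence Sets and Bonuses.** PbOP solves two regression problems of the same form. Each has a class $\mathcal F$, a true function $f^*\in\mathcal F$, and $m$ new samples $(x,y)$ per episode.

| Problem | $\mathcal F$ | $f^*$ | $m$ | $x$ | $y$ |
|---|---|---|---|---|---|
| Preference | $\mathcal F_{\mathbb T}$ | $\mathbb T$ | $1$ | $(\tau_{k,1},\tau_{k,2})$ | $o_k$ |
| Transition | $\mathcal F_{\mathbb P}$ | $\mathbb P$ | $2H$ | $(s,a,V_{k,s,a})$ | $V_{k,s,a}(s')$ |

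In the second row, $(s,a,s')$ ranges over the transitions observed in episode $k$, and the target $V_{k,s,a}$ is specified below.

For either problem, put $L_k(f)=\sum(f(x)-y)^2$ and $\|f\|_k^2=\sum f(x)^2$, where the sums run over the samples of episodes $1,\dots,k-1$. Given a least-squares estimate $\hat f_k$, define the confidence set and its width by
$$\mathcal B_k=\{f\in\mathcal F:\|f-\hat f_k\|_k^2\le\beta\},\qquad b_k(x)=\max_{f,f'\in\mathcal B_k}(f-f')(x).$$
The radius is $\beta=8\log(2K|\mathcal G|/\delta)$, where $\delta\in(0,1)$ and $\mathcal G$ is a smallest cover of $\mathcal F$ at the scale given below. We allow two calibrations:

- **(F)** $\hat f_k$ minimizes $L_k$ over the full class $\mathcal F$, and $\mathcal G$ has scale $1/(mK)$.
- **(C)** $\hat f_k$ minimizes $L_k$ over the cover $\mathcal G$, which has scale $1/K$.

For preferences we use (F), which is exactly the original rule. For transitions either calibration may be used.

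Subscripts $\mathbb T$ and $\mathbb P$ distinguish the two problems, whose estimates are $\hat{\mathbb T}_k$ and $\hat{\mathbb P}_k$. Let $b_{\mathbb P,k}(s,a)=\max_V b_{\mathbb P,k}(s,a,V)$, and let $V_{k,s,a}$ attain this maximum. Finally, put
$$b_{\mathbb P,k}(\tau)=\sum_{h=1}^H b_{\mathbb P,k}(s_h,a_h),\qquad W_k(\tau,\tau')=b_{\mathbb T,k}(\tau,\tau')+b_{\mathbb P,k}(\tau)+b_{\mathbb P,k}(\tau').$$
The *plain bonus* of Chen et al. (2022) is $w_k=W_k$. The *truncated bonus* is $w_k=2\min\{1,W_k\}$.

**Policy Set and Exploratory Policies.** Let $\hat{\mathbb E}_k^{\pi,\pi'}$ denote expectation over an episode generated by the estimated model $(\hat{\mathbb P}_k,\hat{\mathbb T}_k)$. Define
$$\hat{\mathbb T}_k(\pi,\pi')=\hat{\mathbb E}_k^{\pi,\pi'}[o],\qquad U_k(\pi,\pi')=\hat{\mathbb E}_k^{\pi,\pi'}[w_k].$$

> **Algorithm 1 (PbOP).** For $k=1,\dots,K$:
> 1. Compute the estimates, confidence sets and bonus $w_k$.
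> 2. Form $\Pi_k=\{\pi:\hat{\mathbb T}_k(\pi,\pi')+U_k(\pi,\pi')\ge\frac12\text{ for all }\pi'\in\Pi\}$.
> 3. Play a pair $(\pi_{k,1},\pi_{k,2})$ maximizing $U_k$ over $\Pi_k\times\Pi_k$, or any pair if $\Pi_k$ is empty.

### 4.2. Regret Upper Bound

**Theorem 4.1.** *Suppose that Algorithm 1 uses either*

1. *the truncated bonus, or*
2. *the plain bonus, with $b_{\mathbb P,k}(\tau)\le1$ for all $k$ and $\tau$, as asserted in the original proof.*

*Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le230\Big(\sqrt{d_{\mathbb P}HK\beta_{\mathbb P}}+\sqrt{d_{\mathbb T}K\beta_{\mathbb T}}\Big).$$
*In particular, with calibration (C) for the transitions,*
$$\mathrm{Reg}(K)\le\tilde O\Big(\sqrt{d_{\mathbb P}HK\log(\mathcal N(\mathcal F_{\mathbb P},1/K)/\delta)}+\sqrt{d_{\mathbb T}K\log(\mathcal N(\mathcal F_{\mathbb T},1/K)/\delta)}\Big).$$

The last display is the bound of Chen et al. (2022), with the same scales for the covering numbers and Eluder dimensions. It holds for every $K$ and has no lower-order terms. Case 1 adds no assumption on the environment or the classes. The proof is in Appendix A.

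**Remark 4.2 (Calibration).** The original algorithm computes $\beta_{\mathbb P}$ from a cover of $\mathcal F_{\mathbb T}$, evidently a misprint for $\mathcal F_{\mathbb P}$. Moreover, the concentration result it cites, applied to $2HK$ samples at scale $1/K$, adds a term of order at least $H$ to the radius. Calibration (F) removes this term by refining the scale, which costs only a logarithm of $H$ for the linear classes in that paper. Calibration (C) removes it while keeping the printed scale for every class.

### 4.3. Lower Bound for the Plain Bonus

The condition in case 2 cannot simply be dropped.

**Proposition 4.3.** *Let Algorithm 1 use the plain bonus, with no condition on its size.*

*(a) With probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=O\big(H\sqrt{d_{\mathbb P}HK\beta_{\mathbb P}}+\sqrt{d_{\mathbb T}K\beta_{\mathbb T}}\big).$$

*(b) There is an absolute constant $K_0$ with the following property. For all $H\ge2$ and $K\ge\max\{H^3,K_0\}$, there is an instance with $|\mathcal P|=2$, $|\mathcal F_{\mathbb T}|=1$ and $d_{\mathbb P},d_{\mathbb T}\le2$ on which*
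$$\Pr\Big(\mathrm{Reg}(K)\ge\tfrac1{160}(H-1)\sqrt{HK}\Big)\ge\tfrac1{10}.$$
*This holds for either calibration, any radius $\beta_{\mathbb P}\ge1$, and any tie-breaking rule.*

Taking $\delta=1/20$, $K=H^3$ and $H\to\infty$ in (b) contradicts the printed bound for the plain bonus. The proposition is proved in Appendix B and is not needed for Theorem 4.1.

## 5. Conclusion

The regret bound for PbOP follows from one comparison between the true and estimated laws of an episode, together with two standard facts about regression. The comparison is symmetric in the two laws, so it serves both for planning and for counting observed bonuses. It also shows why the bonus needs a bounded range to obtain the $\sqrt H$ rate. We do not address whether another algorithm can improve that rate, or attain it with efficient computation.

## Appendix A. Proof of Theorem 4.1

If $K<4d_{\mathbb P}H$ or $K<d_{\mathbb T}$, the theorem follows from $\mathrm{Reg}(K)\le K$. We may therefore assume $K\ge\max\{4,dm\}$ in both regression problems, where $d$ is the corresponding Eluder dimension. Lemmas A.1 and A.3 apply to either problem. The textbook facts we use are stated in Appendix C.

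**Lemma A.1 (Confidence).** *With probability at least $1-\delta/4$, we have $f^*\in\mathcal B_k$ for all $k\le K$.*

*Proof.* Put $\ell=\beta/8\ge\log8>2$. Reveal each episode in the order $\tau_{k,1},\tau_{k,2},o_k$. Given the past and $x$, the response $y\in[0,1]$ has mean $f^*(x)$. For $g\in\mathcal G$, write $\Delta=g-f^*$ and
$$L_k(g)-L_k(f^*)=\|\Delta\|_k^2-M_k,\qquad M_k=\sum2\Delta(x)\big(y-f^*(x)\big).$$
By Hoeffding's lemma, $\exp(\pm M_k-\frac12\|\Delta\|_k^2)$ are supermartingales starting at $1$. Apply Ville's inequality and a union bound. Except with probability $2|\mathcal G|e^{-\ell}=\delta/K\le\delta/4$, all $g\in\mathcal G$ and $k\le K$ satisfy
$$\tfrac12\|g-f^*\|_k^2-\ell\ \le\ L_k(g)-L_k(f^*)\ \le\ \tfrac32\|g-f^*\|_k^2+\ell.\tag{1}$$

Under (C), choose $g\in\mathcal G$ within $1/K$ of $f^*$, so that $\|g-f^*\|_k^2\le m/K\le1$. Since $L_k(\hat f_k)\le L_k(g)$, applying (1) to $\hat f_k$ and to $g$ gives $\|\hat f_k-f^*\|_k^2\le3+4\ell\le\beta$.

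Under (F), choose $g\in\mathcal G$ within $1/(mK)$ of $\hat f_k$. Then $L_k(g)\le L_k(\hat f_k)+2\le L_k(f^*)+2$, so (1) gives $\|g-f^*\|_k^2\le2\ell+4\le4\ell$. Hence $\|\hat f_k-f^*\|_k\le1+2\sqrt\ell\le\sqrt\beta$. ∎

**Lemma A.2 (Coupling).** *Let $\mu$ and $\nu$ be laws of a sequence $(Z_1,\dots,Z_n)$, generated by kernels satisfying*
$$\mathrm{TV}\big(\mu_j(\cdot\mid z_{<j}),\nu_j(\cdot\mid z_{<j})\big)\le e_j(z_{<j})$$
*for every history $z_{<j}$. Put $W=\sum_je_j(Z_{<j})$. For both $w=W$ and $w=2\min\{1,W\}$,*
$$\mathrm{TV}(\mu,\nu)\le\min\{\mathbb E_\mu w,\ \mathbb E_\nu w\}.$$

*Proof.* By symmetry, it suffices to prove the bound with $\mathbb E_\mu w$. Generate $Z\sim\mu$ and $Z'\sim\nu$ together, coupling each draw maximally given the two histories. Evaluate $e_j$ and $W$ on $Z$.

Let $D_j$ be the event that the first disagreement occurs at draw $j$. Given the earlier draws, $D_j$ has probability at most $e_j$. Thus $\mathrm{TV}(\mu,\nu)\le\sum_j\Pr(D_j)\le\mathbb E_\mu W$.

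The event $A_j=\{e_1+\dots+e_j\le1\}$ is determined before draw $j$ and contains $\{W\le1\}$. Therefore
$$\mathrm{TV}(\mu,\nu)\le\Pr(W>1)+\sum_j\Pr(D_j\cap A_j)\le\mathbb E_\mu\Big[\mathbf 1\{W>1\}+\sum_je_j\mathbf 1_{A_j}\Big].$$
Each of the two terms in brackets is at most $\min\{1,W\}$. ∎

**Lemma A.3 (Sum of widths).** *For every realization of the data,*
$$\sum_{k=1}^K\ \sum_{x\text{ in episode }k}b_k(x)\le5\sqrt{d\beta mK}.$$

*Proof.* Let $n(\epsilon)$ count the terms of this sum that exceed $\epsilon$. Fix $\epsilon\ge1/K$ and process the corresponding samples in time order. Starting from empty lists numbered $1,2,\dots$, append each sample to the first list of which it is $\epsilon$-independent. An empty list always qualifies. By the definition of $d$, no list receives more than $d$ samples.

Consider such a sample $x$ from episode $k$, and choose $f,f'\in\mathcal B_k$ with $(f-f')(x)>\epsilon$. On each list that $x$ skips, the sum of $(f-f')^2$ exceeds $\epsilon^2$. Since $\|f-f'\|_k^2\le4\beta$, at most $4\beta/\epsilon^2$ skipped lists consist entirely of samples from earlier episodes. At most $m-1$ other lists are skipped. Hence
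$$n(\epsilon)\le d\,(m+4\beta/\epsilon^2).$$
Use this bound above $\epsilon_0=2\sqrt{d\beta/(mK)}\ge1/K$, and use $n(\epsilon)\le mK$ below it. The sum of widths is then
$$\int_0^1n(\epsilon)\,\mathrm d\epsilon\le mK\epsilon_0+dm+\frac{4d\beta}{\epsilon_0}=dm+4\sqrt{d\beta mK}.$$
Finally, $dm\le\sqrt{d\beta mK}$ because $dm\le K$ and $\beta\ge1$. ∎

**Proof of Theorem 4.1.** By Lemma A.1, with probability at least $1-\delta/2$ both confidence sets contain the truth in every episode. We work on this event.

Fix $k$ and any two policies $\pi,\pi'$. List the draws of an episode in order: the actions and next states of $\tau$, those of $\tau'$, and the bit $o$. Given the same history, the true and estimated laws of a draw differ in total variation by at most

- $0$ for an action;
- $b_{\mathbb P,k}(s,a)$ for a transition from $(s,a)$, since the targets $V$ include all indicators;
- $b_{\mathbb T,k}(\tau,\tau')$ for the bit.

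These bounds add up to $W_k$. By Lemma A.2, every function $F$ of the episode with values in $[0,c]$ satisfies
$$\big|\mathbb E^{\pi,\pi'}F-\hat{\mathbb E}_k^{\pi,\pi'}F\big|\le c\,\min\big\{U_k(\pi,\pi'),\ \mathbb E^{\pi,\pi'}w_k\big\}.\tag{2}$$

First take $F=o$. For every $\pi'$ we get $\hat{\mathbb T}_k(\pi^*,\pi')+U_k(\pi^*,\pi')\ge\mathbb T(\pi^*,\pi')\ge\frac12$, so $\pi^*\in\Pi_k$. Next, for every $\pi\in\Pi_k$,
$$\mathbb T(\pi^*,\pi)-\tfrac12=\tfrac12-\mathbb T(\pi,\pi^*)\le\tfrac12-\hat{\mathbb T}_k(\pi,\pi^*)+U_k(\pi,\pi^*)\le2U_k(\pi,\pi^*)\le2U_k(\pi_{k,1},\pi_{k,2}).\tag{3}$$
The three inequalities use (2), the definition of $\Pi_k$, and the choice of the played pair.

Now take $F=w_k$. In both cases of the theorem, $0\le w_k\le3$, so
$$U_k(\pi_{k,1},\pi_{k,2})\le4\,\mathbb E^{\pi_{k,1},\pi_{k,2}}w_k.\tag{4}$$
By (3) and (4), the regret of episode $k$ is at most $16$ times the conditional mean of the observed bonus $w_k(\tau_{k,1},\tau_{k,2})$ given the earlier episodes. Apply the Azuma–Hoeffding inequality with failure probability $\delta/2$, then $w_k\le2W_k$ and Lemma A.3:
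$$
\begin{aligned}
\mathrm{Reg}(K)&\le16\sum_{k=1}^Kw_k(\tau_{k,1},\tau_{k,2})+48\sqrt{\tfrac K2\log\tfrac2\delta}\\
&\le160\sqrt{2d_{\mathbb P}HK\beta_{\mathbb P}}+160\sqrt{d_{\mathbb T}K\beta_{\mathbb T}}+12\sqrt{K\beta_{\mathbb T}}.
\end{aligned}
$$
This implies the stated bound, and the total failure probability is at most $\delta$. ∎

## Appendix B. Proof of Proposition 4.3

**Part (a).** The argument of Appendix A up to (3) does not use a bound on $w_k$, so only (4) must be replaced. Put
$$c_k=\min\{1,\ b_{\mathbb P,k}(\tau)+b_{\mathbb P,k}(\tau')\},$$
so that $W_k\le b_{\mathbb T,k}+2Hc_k\le2H+1$. Apply Lemma A.2 to the episode without its final bit. The true and estimated laws of $(\tau,\tau')$ are then within total variation $2\mathbb E^{\pi,\pi'}c_k$. Therefore
$$U_k(\pi,\pi')\le\mathbb E^{\pi,\pi'}\big[b_{\mathbb T,k}+2Hc_k+2(2H+1)c_k\big]\le\mathbb E^{\pi,\pi'}\big[b_{\mathbb T,k}+8Hc_k\big].$$
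The last integrand lies in $[0,8H+1]$, so the Azuma–Hoeffding term is $O(H\sqrt{K\log(2/\delta)})$. Lemma A.3 bounds the observed sums of $b_{\mathbb T,k}$ and $c_k$ as before, which proves (a).

**Part (b).** The idea is that the estimated model often predicts a rare, highly uncertain state that the true model never reaches.

*The instance.* Take states $\{+,-,\dagger\}$, initial state $+$, and actions $\{0,1\}$. Set
$$\varepsilon=\frac1{4\sqrt{HK}},\qquad\gamma=\frac{\varepsilon H(H-1)}4.$$
Since $K\ge H^3$, we have $\varepsilon H\le1$ and $\gamma\le1/16$. Let $\mathcal P=\{\mathbb P,\mathbb Q\}$, with the following probabilities of moving to $(+,-,\dagger)$.

| State, action | True kernel $\mathbb P$ | Alternative $\mathbb Q$ |
|---|---|---|
| $\pm,\ 0$ | $(\frac12,\frac12,0)$ | $(\frac12+2\varepsilon,\frac12-2\varepsilon,0)$ |
| $\pm,\ 1$ | $(\frac12,\frac12,0)$ | $(\frac12+\varepsilon,\frac12-2\varepsilon,\varepsilon)$ |
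| $\dagger$, either | $(1,0,0)$ | $(0,0,1)$ |

The preference function is known and equals $\mathbb T(\tau,\tau')=\frac12-\gamma(a_1-a_1')$. Each played policy that begins with action $1$ incurs regret $\gamma$.

A class of two functions has Eluder dimension at most $2$. Indeed, each term of an $\epsilon$-independent sequence contributes at least $\epsilon^2$ to their squared difference, so a third term is impossible. Our two kernels are at supremum distance $1$, so calibrations (F) and (C) coincide.

*The bonuses.* State $\dagger$ is never visited, so $\|\mathbb P-\mathbb Q\|_k^2\le2HK(2\varepsilon)^2=\frac12$. Both kernels therefore stay in the confidence set. The transition bonus is always $2\varepsilon$ at $\pm$ and $1$ at $\dagger$. The preference bonus is zero.

*The estimate is often $\mathbb Q$.* At a visited state-action pair, a width-maximizing target is $\mathbf 1\{s'\ne-\}$ or its complement, apart from its value at a state that neither kernel reaches from that pair. Each sample thus has loss $(p-\xi)^2$, where $\xi=\mathbf 1\{s'\ne-\}$, with $p=\frac12$ for $\mathbb P$ and $p=\frac12+2\varepsilon$ for $\mathbb Q$.

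The variables $\xi$ are independent fair bits, whatever policies are played. Let $n=2H(k-1)$, and let $S_n$ be the sum of $2\xi-1$ over the first $n$ samples. Then
$$L_k(\mathbb Q)-L_k(\mathbb P)=2\varepsilon(2\varepsilon n-S_n),\qquad2\varepsilon n\le\sqrt n.$$
Hence $\hat{\mathbb P}_k=\mathbb Q$ whenever $S_n>\sqrt n$. By the central limit theorem, the probability of this event tends to $0.158\ldots$ as $n\to\infty$.

Let $\rho$ be the fraction of episodes with $\hat{\mathbb P}_k=\mathbb Q$. For $K$ above an absolute constant, $\mathbb E\rho\ge0.15$. Since $\rho\le1$, it follows that $\Pr(\rho\ge1/20)\ge1/10$.

*Each such episode has regret $2\gamma$.* Under $\mathbb Q$, the expected transition bonus of a policy is
$$2\varepsilon H+(1-2\varepsilon)\sum_{h=1}^H\Pr(s_h=\dagger).$$
Every policy has $\Pr(s_h=\dagger)\le1-(1-\varepsilon)^{h-1}$. The policy $\bar\pi$ that always plays $1$ attains equality for every $h$, and so maximizes the expected bonus. Any other maximizer must attain equality at $h=2$, and so begins with action $1$ almost surely.

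The expected bonus of $\bar\pi$ is at least
$$\sum_{h=1}^H\big(1-(1-\varepsilon)^{h-1}\big)\ge\sum_{h=1}^H\frac{\varepsilon(h-1)}2=\gamma.$$
Since $\mathbb T\ge\frac12-\gamma$, this puts $\bar\pi$ in $\Pi_k$. Here $U_k$ is the sum of the two policies' expected bonuses, so both played policies are maximizers and both begin with action $1$.

All other episodes have nonnegative regret. With probability at least $1/10$, therefore,
$$\mathrm{Reg}(K)\ge\frac K{20}\cdot2\gamma=\frac{(H-1)\sqrt{HK}}{160}.\qquad∎$$

## Appendix C. Auxiliary Lemmas

The proof of Theorem 4.1 uses only the following standard facts.

**Lemma C.1 (Total variation; see Lindvall, 1992).** *If $0\le F\le c$, then $|\mathbb E_\mu F-\mathbb E_\nu F|\le c\,\mathrm{TV}(\mu,\nu)$. Every coupling of $Z\sim\mu$ and $Z'\sim\nu$ has $\Pr(Z\ne Z')\ge\mathrm{TV}(\mu,\nu)$. On a standard Borel space, equality is attained by the maximal coupling that places the common mass $\mu\wedge\nu$ on the diagonal and couples the remainders independently. This coupling depends measurably on $(\mu,\nu)$.*

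**Lemma C.2 (Hoeffding, 1963; Azuma, 1967).** *Suppose that, given the past, each $\eta_j$ has mean zero and lies in an interval of length $c$. Then $\mathbb E[e^{\lambda\eta_j}\mid\text{past}]\le e^{\lambda^2c^2/8}$ for every $\lambda$ determined by the past. Moreover, $\Pr(\sum_{j=1}^n\eta_j\ge t)\le e^{-2t^2/(nc^2)}$ for every $t>0$.*

**Lemma C.3 (Ville, 1939).** *A nonnegative supermartingale $(X_j)$ starting at $1$ satisfies $\Pr(\sup_jX_j\ge a)\le1/a$ for every $a>0$.*
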